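# Maximizing Network Utility without Backpressure: Fractional Windows and a Sharp Concavity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study utility maximization in a multihop network with fixed routes, shared FIFO queues, interdependent servers and arbitrary propagation delays. A source observes only its own acknowledgments. Let flow $r$ have $M_r$ hops and round-trip propagation delay $\tau_r$, and let $H$ be the utility of the rate vector $x$. We ask when $H$ can be maximized by rules that are not tuned to the network. The answer depends on whether $H(x)+\sum_r\tau_rx_r$ is concave in the variables $x_r^{1/(M_r+1)}$.

If this function is strictly concave and a Slater condition holds, a new source rule with no gain parameter, combined with delay-based MaxWeight scheduling, drives the fluid model to the optimum from every initial state, on every topology. The algorithm is also asymptotically optimal, in the fluid limit sense, for a randomly time-varying network started empty.

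Conversely, suppose the Hessian of this function has a positive eigenvalue at a point with positive rates and marginal utilities. Then every smooth time-invariant rule for $H$ at that point is linearly unstable on some network of constant-capacity links.

For $\alpha$-fair utilities without propagation delay, the threshold is $\alpha=M/(M+1)$. For proportional fairness, it is reached when the queueing delay equals $M$ times the propagation delay.

*Key words and phrases:* Queueing networks, Congestion control, FIFO, Utility maximization, Feedback delay, Global stability, Passivity

## 1 Introduction

### 1.1 The problem

Stolyar [15] proved that the Greedy Primal-Dual (GPD) algorithm asymptotically maximizes a smooth concave utility of a queueing network, subject to stability. He points out [15, Section 1.4] that packets in his model actually travel: they reach a node only after service at the preceding one. Much of congestion control theory [10, 11, 14] instead lets every link of a route see the source rate directly.

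GPD needs two things to handle this more realistic model. Flows with different routes must have separate queues, and each switch must know the current lengths of the queues it feeds. In most networks, flows share FIFO queues and sources see only delayed acknowledgments. *Which utilities can such a network maximize, using rules that are not tuned to it?*

A small step size $\beta$ does not by itself remove the difficulty. When queues serve as prices, both the queueing delays and the convergence time are of order $1/\beta$. The feedback is therefore late by an amount comparable to the time scale of the control.

### 1.2 Informal description of the algorithm and the results

Put $a_r=M_r/(M_r+1)$ and $b_r=1/(M_r+1)$. The *Fractional Window algorithm* has two parts.

*Servers* choose, among the currently available service vectors, one that maximizes the sum of service rates weighted by the local head-of-line waiting times.

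*Sources* count unacknowledged traffic with weights. Traffic that flow $r$ sends while its rate is $x_r$ has weight $x_r^{-b_r}$ per unit. Let $Y_r$ be the total weight outstanding. The sending rates maximize

$$\Theta(x,Y)=H(x)+\sum_r\tau_rx_r-\sum_r(M_r+1)\,Y_r\,x_r^{b_r}. \tag{1}$$

If $H$ is a sum over users and the service constraints split over switches, all users and switches act separately.

Let $\tilde H$ denote $H(x)+\sum_r\tau_rx_r$, regarded as a function of $\xi_r=x_r^{b_r}$. We prove the following.

**(I)** If $\tilde H$ is strictly concave and a Slater condition holds, every fluid trajectory converges to the optimum. The waiting times converge to the set of Lagrange multipliers. No condition is placed on the topology (Theorem 1).

**(II)** Under the same assumptions, the rescaled stochastic network, started empty, follows these trajectories (Theorem 2).

**(III)** If the Hessian of $\tilde H$ has a positive eigenvalue at a point with positive rates and marginal utilities, every smooth time-invariant acknowledgment-driven rule for $H$ at that point is linearly unstable on some network (Theorem 3). This holds even if the rule knows its own hop counts and propagation delays.

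### 1.3 Discussion

Per-flow queues in backpressure algorithms can be replaced by per-flow counters [7], but the counters must still be exchanged. For links that see source rates directly, Paganini, Wang, Doyle and Low [14] obtain local stability for general utilities, given a bound on round-trip times. Mo and Walrand [13] treat FIFO networks, but take the rates to be instantaneous functions of the windows. With accurate queue dynamics, Jacobsson et al. [9] showed that one particular protocol, FAST [17], can be unstable.

The closest positive result is due to Walton [16]. His sources send at a rate determined by the number of packets in transit. He shows that stationary throughputs approach the optimum for exponentially concave utilities, which include the $\alpha$-fair ones with $\alpha>1$. Our source rule formally becomes one of this type as $M_r\to\infty$. The fractional weights are what allow proportional fairness and the exact threshold.

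Our Lyapunov function is related to the entropy functions of Bramson [4] and of Bramson, D'Auria and Walton [5] for open FIFO networks. Scheduling by head-of-line delay comes from the single-hop literature [2, 12]. MaxWeight based on queue lengths can be unstable in multihop networks [6].

The proof of (III) uses the principle that stability against all passive environments requires passivity [8]; see [18] for passivity in flow control. We show that FIFO links can realize the necessary environment, and that causality then restricts the utility. The limitations of delay-based control in [1, 3] are different, and arise from measurement noise and steady-state tradeoffs.

**Remark.** *Scope.* Unlike [15], we keep routes fixed. The borderline case, in which $\tilde H$ is concave but not strictly so, is not decided. The networks in (III) may be large and have long delays. Thus (III) does not exclude rules tuned to known bounds on the whole network, nor rules that are nonsmooth or time-varying.

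### 1.4 Applications

For a single flow with differentiable utility $U$, the equilibrium round-trip time at rate $x$ is $T(x)=\tau+U'(x)$. Concavity of $\tilde H$ means that $x^{M/(M+1)}T(x)$ is nonincreasing. Below, "impossible" is meant in the sense of (III).

- *$\alpha$-fairness.* Let $U'(x)=cx^{-\alpha}$ and $\tau=0$. For $\alpha>M/(M+1)$, result (I) applies, and the rule is $x=\min\{x^{\max},(c/Y)^{1/(\alpha-a)}\}$. Stability on all networks is impossible for $\alpha<M/(M+1)$.
- *Proportional fairness.* Let $U'(x)=c/x$, as in FAST. Result (I) applies if $c/x^{\max}\ge M\tau$. Stability on all networks is impossible at any rate where the queueing delay $c/x$ is below $M\tau$.
- *Growth of delay.* Suppose a smooth rule, with $U'>0$, is stable on all networks throughout a range of rates. Dividing its rate by $n$ within that range multiplies its round-trip time by at least $n^{M/(M+1)}\ge\sqrt n$.
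- *Multipath control.* Let $H=U(x_1+x_2)$, with $U$ twice continuously differentiable and $U'>0$. Wherever both paths are used, the Hessian of $\tilde H$ has a positive eigenvalue. Stability on all networks is therefore impossible for every such $U$.

### 1.5 Layout of the rest of the paper

Section 2 fixes notation. Sections 3, 4 and 5 prove (I), (II) and (III), respectively. The Appendix proves a lemma from complex analysis used in Section 5.

## 2 Basic Notation

The scalar product is written $x\cdot y$, the Euclidean norm $|x|$, and the vector of ones $\mathbf 1$. Convergence to a set means that the distance to it tends to zero. We write *a.e.* for almost everywhere and *u.o.c.* for uniformly on compact sets. The constant $C$ may change from line to line.

If $y_0,\dots,y_M\ge0$ have geometric mean $g$, then

$$\sum_j y_j-(M+1)g\ \ge\ \sum_j(\sqrt{y_j}-\sqrt g)^2 . \tag{2}$$

To see this, expand the right side and use $\sum_j\sqrt{y_j}\ge(M+1)\sqrt g$.

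## 3 Fractional Window Dynamic System: Global Attraction Property

### 3.1 Optimization Problem

There are finitely many nodes $l\in\mathcal L$ and flows $r\in\mathcal R$. Flow $r$ visits nodes $l(r,1),\dots,l(r,M_r)$, where $M_r\ge1$. Its propagation delays are $\tau_{r0},\dots,\tau_{rM_r}\ge0$, with sum $\tau_r$. Here $\tau_{rj}$ is the delay following hop $j$, the source is hop $0$, and $\tau_{rM_r}$ includes the return of the acknowledgment. Rates $x$ create the loads

$$\lambda_l(x)=\sum_{(r,j):\,l(r,j)=l}x_r .$$

The rate region $V\subset\mathbb R_+^{\mathcal L}$ is compact and convex. If $v\in V$ and $0\le v'\le v$, then $v'\in V$. Its support function $\sigma(p)=\max_{v\in V}v\cdot p$ is Lipschitz and nondecreasing. Links of constant capacities $c_l$ correspond to $V=\prod_l[0,c_l]$.

Let $\mathcal X=\prod_r[0,x_r^{\max}]$, and let $H:\mathcal X\to[-\infty,\infty)$ be upper semicontinuous. The problem is

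$$\max_{x\in\mathcal X}H(x)\quad\text{subject to}\quad\lambda(x)\in V. \tag{3}$$

We make two assumptions.

**(C)** $\tilde H$ is concave, and strictly concave on the set where it is finite.

**(N)** For some $\bar x\in\mathcal X$ with $H(\bar x)>-\infty$ and some $\epsilon>0$, we have $\lambda(\bar x)+\epsilon\mathbf 1\in V$.

In the variables $\xi$, problem (3) has a strictly concave objective and a convex feasible set. Hence it has a unique solution $x^*$, with value $H^*$. The dual function is

$$J(p)=\sigma(p)+\max_{x\in\mathcal X}\,[H(x)-\lambda(x)\cdot p],\qquad p\ge0 .$$

It is continuous, is at least $H^*$, and tends to infinity with $|p|$ by (N). Let $P^*$ be its set of minimizers.

By (C), the function $\Theta(\cdot,Y)$ in (1) has a unique maximizer $X(Y)\in\mathcal X$, which is continuous in $Y$. Consequently $\Psi(Y)=\max_x\Theta(x,Y)$ is continuously differentiable, with

$$\partial_r\Psi(Y)=-(M_r+1)X_r(Y)^{b_r}. \tag{4}$$

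### 3.2 Dynamic System Definition

Let $D_{rj}(t)$ be the cumulative amount of flow $r$ that has left hop $j$ by time $t$. Let $K_r=D_{r,M_r+1}$ be the amount acknowledged. Write

$$x_r=D_{r0}',\qquad k_r=K_r',\qquad w_r=D_{r0}-K_r .$$

Thus $w_r$ is the *window*, the amount in flight. Let $\theta_l(t)$ be the arrival time at node $l$ of its head-of-line traffic, and let $h_l(t)=t-\theta_l(t)$.

A *trajectory* consists of nondecreasing Lipschitz functions $D_{rj}$ on $\mathbb R$ and nondecreasing functions $\theta_l(t)\le t$ on $[0,\infty)$, which satisfy the following conditions for $t\ge0$.

(i) *FIFO service.* For $1\le j\le M_r$,

$$D_{rj}(t)=D_{r,j-1}\big(\theta_{l(r,j)}(t)-\tau_{r,j-1}\big),\qquad K_r(t)=D_{rM_r}(t-\tau_{rM_r}). \tag{5}$$

(ii) *Scheduling.* The service rates $\mu_l=\sum_{l(r,j)=l}D_{rj}'$ satisfy, a.e.,

$$\mu(t)\in V,\qquad\mu(t)\cdot h(t)=\sigma(h(t)). \tag{6}$$

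For constant-capacity links, this is work conservation.

(iii) *Sources.* With $s\le t$ any time such that $D_{r0}(s)=K_r(t)$,

$$x(t)=X(Y(t)),\qquad Y_r(t)=\int_s^tx_r(u)^{a_r}\,du . \tag{7}$$

A trajectory has *size at most $R$* if its Lipschitz constants and all $h_l(0)$ are at most $R$, and $D_{rj}(-R)\le K_r(0)$ for all $r,j$. The last condition bounds the age of the traffic initially in flight. We consider trajectories of finite size. Their history before time $0$ is otherwise arbitrary, and we do not assume that it determines them uniquely.

### 3.3 Global Attraction Result

**Theorem 1.** *Assume (C) and (N), and fix $R$. Over all trajectories of size at most $R$, the functions $h$ and $w$ are uniformly bounded on $[0,\infty)$. Moreover, uniformly over these trajectories,*

$$x(t)\to x^*\quad\text{and}\quad h(t)\to P^*\qquad\text{as }t\to\infty .$$

### 3.4 Preliminary Observations

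We drop the index $r$ when a single flow is considered. Label its traffic by a real number $n>K(0)$, and refer to a label as a packet. Packet $n$ leaves hop $j$ at time

$$e_j(n)=\inf\{t:D_j(t)\ge n\}\ \ge -R .$$

For a.e. $n$ in the range of $D_j$, the derivative $e_j'(n)$ exists and lies in $[1/R,\infty)$. Define

$$\rho_j(n)=1/e_j'(n)=D_j'(e_j(n)),\qquad z_j(n)=\rho_j(n)/\rho_{j-1}(n).$$

So $z_j$ is the factor by which hop $j$ changes the rate of the flow at packet $n$. Since $z_j\le Re_{j-1}'$, it is integrable over the packets that have left hop $j$ by any given time.

The substitution $n=D_0(u)$ in (7) gives

$$Y(t)=\int_{K(t)}^{D_0(t)}\rho_0(n)^{-b}\,dn . \tag{8}$$

In particular, $Y$ is absolutely continuous on bounded intervals. By Hölder's inequality,

$$\int_{n_1}^{n_2}\rho_0^{-b}\,dn\le(n_2-n_1)^a\big(e_0(n_2)-e_0(n_1)\big)^b . \tag{9}$$

**Lemma 1.** *The following function of $t\ge0$ is nonincreasing:*

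$$\sigma(h(t))+\sum_r\sum_{j=1}^{M_r}\int_{K_r(0)}^{D_{rj}(t)}(z_{rj}-1)\,dn .$$

**Proof.** We have $h(t_2)\le h(t_1)+(t_2-t_1)\mathbf 1$ for $t_1<t_2$, so $\sigma(h(t))-Ct$ is nonincreasing. An increment of $\sigma(h)$ is therefore at most the integral of its a.e. derivative.

By (6), for a.e. $t$ the function $s\mapsto\sigma(h(s))-\mu(t)\cdot h(s)$ is nonnegative, vanishes at $t$, and is differentiable there. Hence

$$\frac d{dt}\sigma(h(t))=\sum_l\mu_l(t)\big(1-\theta_l'(t)\big)\quad\text{a.e.}$$

Let $l=l(r,j)$. For all but countably many $n>D_j(0)$ in the range of $D_j$, (5) gives $\theta_l(e_j(n))=e_{j-1}(n)+\tau_{j-1}$. The Lipschitz map $D_j$ takes null sets to null sets. So for a.e. such $n$, the function $\theta_l$ is differentiable at $e_j(n)$, and $\theta_l'(e_j(n))=z_j(n)$. Therefore

$$\int_{t_1}^{t_2}D_j'\,(1-\theta_l')\,dt=\int_{D_j(t_1)}^{D_j(t_2)}(1-z_j)\,dn .$$

Summing over $r$ and $j$ proves the lemma. ∎

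### 3.5 A Lyapunov Function

Define

$$F(t)=\sigma(h(t))+\Psi(Y(t))+\sum_r\Big[M_rw_r(t)+\sum_{j=1}^{M_r}\int_{K_r(t)}^{D_{rj}(t)}(z_{rj}-1)\,dn\Big].$$

By the bound $z_j\le Re_{j-1}'$, the value $F(0)$ is bounded above in terms of $R$ and the network.

In the next lemma, $\rho_0$ and $z_j$ are evaluated at the packet $n=K(t)$ being acknowledged. Put $g=k\,(x/\rho_0)^b$. Where $k=0$, set $g=0$ and $kz_j=0$.

**Lemma 2.** *For $0\le t_1<t_2$,*

$$F(t_1)-F(t_2)\ge\sum_r\int_{t_1}^{t_2}\Big[(\sqrt{x_r}-\sqrt{g_r})^2+\sum_j\big(\sqrt{k_rz_{rj}}-\sqrt{g_r}\big)^2\Big]dt .$$

**Proof.** Subtract from $F$ the function in Lemma 1. What remains is

$$\Psi(Y)+\sum_r\Big[M_rw_r-\sum_j\int_{K_r(0)}^{K_r(t)}(z_{rj}-1)\,dn\Big],$$

which is absolutely continuous. By (8),

$$Y'=x^a-k\rho_0^{-b},\qquad x^bY'=x-g . \tag{10}$$

Using (4), the contribution of one flow to the derivative is

$$-(M+1)(x-g)+M(x-k)-\sum_jk(z_j-1)=-\Big[x+\sum_jkz_j-(M+1)g\Big].$$

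Where $k>0$ we have $\rho_M=k$ a.e., so $z_1\cdots z_M=k/\rho_0$. Thus $g$ is the geometric mean of the $M+1$ numbers $x,kz_1,\dots,kz_M$. This also holds where $k=0$. Now apply (2). ∎

This computation is the origin of the exponent $1/(M+1)$. The same inequality gives a lower bound on $F$.

**Lemma 3.** *For all $t\ge0$ and all $y\in\mathcal X$ with $H(y)>-\infty$,*

$$F(t)\ge H(y)+\big[\sigma(h)-\lambda(y)\cdot h\big]+\big[\Psi(Y)-\Theta(y,Y)\big]. \tag{11}$$

**Proof.** Fix a flow and $0\le j\le M$. Consider the packets $n\in(D_{j+1}(t),D_j(t))$, which have left hop $j$ but not the next one. For these packets,

$$(M+1)(y/\rho_0)^b\le y/\rho_j+z_1+\dots+z_j+(M-j),$$

because the $M+1$ numbers $y/\rho_j,z_1,\dots,z_j,1,\dots,1$ have product $y/\rho_0$.

By (5), their times $e_j(n)$ lie in an interval of length $\tau_j+h_{l(r,j+1)}(t)$, or of length $\tau_M$ if $j=M$. This length bounds $\int dn/\rho_j$. Integrating and summing over $j$, we get

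$$(M+1)y^bY\le y\Big(\tau+\sum_{j=1}^Mh_{l(r,j)}\Big)+Mw+\sum_{j=1}^M\int_K^{D_j}(z_j-1)\,dn .$$

Summing over flows gives (11). ∎

### 3.6 Proof of Theorem 1

*Bounds.* Taking $y=\bar x$ in (11) gives $\epsilon\sum_lh_l(t)\le F(0)-H(\bar x)$. So $h$ is uniformly bounded. By (5), there is a constant $T_0$ such that

$$K_r(t)\ge D_{r0}(t-T_0)\qquad\text{for }t\ge T_0 . \tag{12}$$

Hence $w$ and $Y$ are uniformly bounded too.

Taking $y=x^*$ in (11), and separately maximizing over $y$, gives

$$F(t)-H^*\ge\Psi(Y(t))-\Theta(x^*,Y(t))\ge0,\qquad F(t)\ge J(h(t))\ge H^*. \tag{13}$$

The difference $\Psi(Y)-\Theta(x^*,Y)$ vanishes only when $X(Y)=x^*$. By (13) and compactness, it suffices to prove that $F(t)\to H^*$ uniformly.

Suppose this fails. Then there are trajectories indexed by $i$, and times $t_i\to\infty$, with $F^i(t_i)\ge H^*+\eta$ for some $\eta>0$. The functions $F^i$ are nonincreasing and uniformly bounded. We can therefore find subintervals of $[t_i/2,t_i]$ whose lengths tend to infinity and over which the decrease of $F^i$ tends to zero. Shift time so that these intervals are centered at $0$, and shift labels so that $D^i_{r0}(0)=0$.

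Pass to a subsequence along which $D^i\to D$ u.o.c. on $\mathbb R$, and $\theta^i\to\theta$ at the continuity points of a right-continuous limit $\theta$. By (9) and (12), the $Y^i$ are equicontinuous on bounded intervals. So we may also assume that $Y^i\to Y$ and $x^i\to x=X(Y)$ u.o.c.

Relation (5) passes to the limit. So does (6), since $\mu^i$ converges weakly and $h^i$ converges boundedly a.e. Finally, Lemma 2 gives

$$g_r^i-x_r^i\to0,\qquad k_r^iz_{rj}^i-x_r^i\to0\qquad\text{in }L^1\text{ on bounded intervals.} \tag{14}$$

*Step 1: $x$ is constant.* By (4), (10) and (14), $\Psi(Y(t))$ is constant. For any $\delta>0$, (10) also gives

$$\big((Y_r^i)'\big)^+\le\delta^{a_r}+\delta^{-b_r}|x_r^i-g_r^i| .$$

So each $Y_r$ is nonincreasing. For $t_1<t_2$ it follows that

$$\Theta(x(t_1),Y(t_2))\ge\Theta(x(t_1),Y(t_1))=\Psi(Y(t_1))=\Psi(Y(t_2)).$$

Uniqueness of the maximizer gives $x(t_2)=x(t_1)$. Call the constant $\hat x$.

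*Step 2: $D_{rj}'\le\hat x_r$ a.e.* Consider the packets of flow $r$ that are in flight during some bounded interval. By (12), they are sent and acknowledged within a bounded interval.

If $\hat x_r>0$, then $\rho^i_{r0}\to\hat x_r$ uniformly on these packets. The definition of $g$ and (14) then give $k_r^i\to\hat x_r$ locally in $L^1$. If $\hat x_r=0$, the same convergence follows from (12). In both cases (14) gives $k_r^i(z_{rj}^i-1)\to0$ locally in $L^1$. That is,

$$\int|z_{rj}^i-1|\,dn\to0\quad\text{over these packets.} \tag{15}$$

If $\hat x_r>0$, it follows that $\rho_{rj}^i\to\hat x_r$ in measure for every $j$. Passing to the limit in

$$t_2-t_1\ge\int_{D^i_{rj}(t_1)}^{D^i_{rj}(t_2)}\frac{dn}{\rho^i_{rj}}$$

proves the claim. If $\hat x_r=0$, then (12) shows that all $D_{rj}$ are constant and $w_r=0$.

*Step 3: the limit is an equilibrium.* The differences $D_{r0}-D_{rj}$ are bounded, so the long-run average of $\mu$ is $\lambda(\hat x)$. Hence $\lambda(\hat x)\in V$. By Step 2 and (6), a.e.,

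$$\sigma(h)=\mu\cdot h\le\lambda(\hat x)\cdot h\le\sigma(h).$$

Thus equality holds, and $D_{rj}'=\hat x_r$ a.e. on the set where $h_{l(r,j)}>0$.

Let $\hat x_r>0$ and $l=l(r,j)$. Suppose $D_{r,j-1}$ is affine with slope $\hat x_r$, which is true for $j=1$. By (5),

$$D_{rj}(t)=D_{r,j-1}(t-\tau_{r,j-1})-\hat x_rh_l(t).$$

So $h_l$ is Lipschitz. Its derivative vanishes a.e. on $\{h_l>0\}$ by the previous paragraph, and a.e. on $\{h_l=0\}$ automatically. Hence $h_l$ is constant, and $D_{rj}$ is affine with slope $\hat x_r$. By induction on $j$, and by (8),

$$w_r=\hat x_r\Big(\tau_r+\sum_jh_{l(r,j)}\Big),\qquad\hat x_r^{b_r}Y_r=w_r .$$

These identities are trivial when $\hat x_r=0$.

*Step 4: the value of $F$.* By (15), for a.e. $t$,

$$F^i(t)\to\lambda(\hat x)\cdot h+\Big[H(\hat x)+\sum_r\tau_r\hat x_r-\sum_r(M_r+1)w_r\Big]+\sum_rM_rw_r=H(\hat x).$$

Since $\hat x$ is feasible, $H(\hat x)\le H^*$. But $F^i\ge H^*+\eta$ on the chosen intervals. This contradiction proves the theorem. ∎

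## 4 The Algorithm in a Randomly Time-Varying Network

### 4.1 The Network Model

Time is now slotted. As in [15], an irreducible finite Markov chain $m(t)$, with stationary distribution $\pi$, determines a finite nonempty set $\mathcal S(m(t))\subset\mathbb Z_+^{\mathcal L}$ of available service vectors. The region $V$ consists of the nonnegative vectors dominated by a point of $\sum_m\pi_m\,\mathrm{conv}\,\mathcal S(m)$.

Each node has one FIFO queue, and the packets of a flow keep their order. For a parameter $\beta>0$, propagation after hop $j$ takes $1+\lfloor\tau_{rj}/\beta\rfloor$ slots. The case $\tau=0$ is the regime of [15].

### 4.2 Fractional Window Algorithm

In each slot, the servers choose $v\in\mathcal S(m(t))$ to maximize $\sum_lv_lW_l$. Here $W_l$ is the waiting time of the head-of-line packet at node $l$, and $W_l=0$ if the node is empty. Node $l$ serves $v_l$ packets, or all its packets if it has fewer.

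Flow $r$ sends $X_r=X_r(Y)$ packets, rounded at random to a neighboring integer without bias. It records the weight $X_r^{-b_r}$ for each of them. The variable $Y_r$ is $\beta$ times the total weight of its unacknowledged packets. Neither part of the algorithm uses $\pi$ or $V$.

### 4.3 Asymptotic Optimality

Let $D^\beta_{rj}(t)$ be $\beta$ times the number of packets of flow $r$ that have left hop $j$ by slot $\lfloor t/\beta\rfloor$. Let $Y^\beta(t)$ be the value of $Y$ in that slot, and $x^\beta=X(Y^\beta)$.

**Theorem 2.** *Assume (C) and (N), and let the network start empty. For every $t_0$, the uniform distance on $[0,t_0]$ from $(D^\beta,x^\beta)$ to the set of trajectories that start empty tends to zero in probability as $\beta\downarrow0$.*

*Consequently, there is a constant $C$, and for each $\eta>0$ a time $t_1$, such that for every $t_2>t_1$ the following event has probability tending to one:*

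$$\sup_{t_1\le t\le t_2}|x^\beta(t)-x^*|\le\eta,\quad\text{and at most }C/\beta\text{ packets are in flight in each slot up to }t_2/\beta .$$

**Proof.** Let $\Sigma_r^\beta(t)$ be $\beta$ times the total weight sent by slot $\lfloor t/\beta\rfloor$. The weight sent in one slot has conditional mean $X_r^{a_r}$. Its conditional variance is at most $X_r^{1-2b_r}\le C$, because $b_r\le1/2$. By Doob's inequality,

$$D_{r0}^\beta(t)-\int_0^tx_r^\beta\,du\to0,\qquad\Sigma_r^\beta(t)-\int_0^t(x_r^\beta)^{a_r}\,du\to0 \tag{16}$$

u.o.c. in probability. The scaled occupation times of the modes converge to $\pi_mt$ in the same sense.

Every sequence $\beta\downarrow0$ has a subsequence along which these limits hold almost surely. Fix such a sample path. It suffices to show that every further subsequence has a subsequence converging to a trajectory.

Let $\theta_l^\beta(t)$ be the scaled arrival slot of the head-of-line packet, or the scaled current slot if the node is empty. Choose a subsequence along which $D^\beta$ and $\Sigma^\beta$ converge u.o.c. to Lipschitz limits, and $\theta^\beta$ converges at continuity points. The number of arrivals per slot is bounded, so (5) holds up to $O(\beta)$, and hence in the limit.

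*Scheduling.* Clearly $\mu(t)\in V$ a.e. Let $t$ be a point where $\theta$ is continuous and $D$ is differentiable, and let $\eta>0$ be small. On a short interval following $t$, for small $\beta$, each $\beta W_l$ stays within $\eta$ of $h_l(t)$. Nodes with $h_l(t)>0$ do not empty there, so they use all the service they are given. In each slot, the actual service vector therefore has scalar product with $h(t)$ at least $\max_{v\in\mathcal S(m)}v\cdot h(t)-C\eta$. Averaging over the modes and letting $\eta\downarrow0$ gives (6).

*Sources.* Let $t_\beta\to t$, and let $s_\beta$ be the scaled sending time of the oldest packet of flow $r$ unacknowledged at $t_\beta$. Put $s_\beta=t_\beta$ if there is none. Then

$$Y_r^\beta(t_\beta)=\Sigma_r^\beta(t_\beta)-\Sigma_r^\beta(s_\beta)+o(1).$$

Every limit point $s$ of $s_\beta$ satisfies $D_{r0}(s)=K_r(t)$. By (16) and Hölder's inequality, $\Sigma_r$ is constant on any interval where $D_{r0}$ is constant. So $Y_r^\beta(t_\beta)\to\Sigma_r(t)-\Sigma_r(s)$, and the limit does not depend on the choice of $s$. This gives u.o.c. convergence of $Y^\beta$ and $x^\beta$, and (16) yields (7).

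The limit is thus a trajectory whose size is bounded by the model parameters. The second assertion follows from Theorem 1. ∎

## 5 Necessity of the Concavity Condition

### 5.1 Smooth Rules

Consider one user, with flows $r=1,\dots,d$ and given $M_r$ and $\tau_{rj}$. Let its utility $H$ be twice continuously differentiable near a point $x$ with all $x_r>0$ and $\partial_rH(x)>0$. Put $T_r=\tau_r+\partial_rH(x)$. The Hessian of $\tilde H$ at this point is congruent to

$$B=\nabla^2H(x)+\operatorname{diag}(a_rT_r/x_r). \tag{17}$$

A *rule* sets the vector of windows as a function of past acknowledgment rates:

$$w(t)=\mathcal W\big(k(t-\cdot)\big),\qquad D_{r0}=K_r+w_r .$$

This form allows the use of measured round-trip times, since past transmissions are themselves functions of past acknowledgments. The map $\mathcal W$ may depend on $H$, $x$, $M_r$ and $\tau_{rj}$, but not on the rest of the network. We call it a *smooth rule for $H$ at $x$* if the following hold.

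**(S1)** For constant histories $y$ near $x$, $\mathcal W_r(y)=y_r(\tau_r+\partial_rH(y))$.

**(S2)** For some integrable matrix function $\kappa$,
$$\mathcal W(x+\zeta)=\mathcal W(x)+\int_0^\infty\kappa(s)\zeta(s)\,ds+o(\|\zeta\|_\infty).$$

**(S3)** For small $\delta$, if acknowledgment rates are within $\delta$ of $x$ up to time $t$, then sending rates are within $C\delta$ of $x$ up to time $t$.

By Little's law, (S1) says that equilibrium queueing delays equal marginal utilities. Conditions (S2) and (S3) ask for differentiability, fading memory and finite gain, with no restriction on the size of the gain. One example is to insert an exponentially weighted average of $k$ into the formula in (S1).

### 5.2 Instability Result

Let $f(t)=(1-|t-1|)^+$.

**Theorem 3.** *Suppose $B$ has a positive eigenvalue, and fix any smooth rule for $H$ at $x$. There is a network of constant-capacity FIFO links, carrying the user's flows and two cross flows of constant rate $\epsilon$, with the following properties.*

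*(i) The network has an equilibrium in which the user's rates are $x$ and its windows are $w^0$.*

*(ii) If $\delta\epsilon f(t)$ is added to the cumulative input of one cross flow, then, as $\delta\to0$, the user's windows satisfy*

$$w^\delta(t)=w^0+\delta w^{(1)}(t)+o(\delta)\quad\text{u.o.c.},\qquad\limsup_{t\to\infty}\frac{\log|w^{(1)}(t)|}{t}>0 .$$

*In particular, no bound $|w^\delta(t)-w^0|\le C\delta$ holds for all $t$ and all small $\delta$.*

*The cross flows may be replaced by finitely many flows that run any smooth rules for a given utility $U$ with $U'(0+)=\infty$. The disturbance is then a temporary change of link capacities, and the equilibrium satisfies the Kuhn–Tucker conditions for the total utility.*

**Remark.** On the other side of the threshold, the Fractional Window algorithm does satisfy such a bound. Assume (C) and (N), with constant-capacity links that are all saturated at the optimum. Suppose $x^*$ is interior, and $\tilde H$ is twice continuously differentiable near it with negative definite Hessian. Suppose all rates up to some time $t_0$, and $Y(t_0)$, are within $O(\delta)$ of their equilibrium values.

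With $y=x^*$, the inequalities in the proof of Lemma 3 are then tight up to $O(\delta^2)$. The first bracket in (11) is zero and the second is $O(\delta^2)$. So $F(t_0)-H^*=O(\delta^2)$. By Lemma 2, (13) and (8), the variables $Y$, $x$ and $w$ remain within $O(\delta)$ of equilibrium forever.

### 5.3 Linearization

Consider an equilibrium in which every link $l$ is saturated and has delay $p_l>0$. Let $p_0=\min_lp_l$, and put $\Delta_{rj}=\tau_{r,j-1}+p_{l(r,j)}$. Write the deviation of $D_{rj}$ as $\delta x_ru_{rj}$, where $x_r$ is the equilibrium rate of the flow. Write the deviation of $h_l$ as $\delta\eta_l$.

While all delays exceed $p_0/2$, each link works at full capacity, and $\theta_l'$ equals $c_l$ divided by the arrival rate at time $\theta_l$. The link output rates up to time $t+p_0/2$ are then determined by the rates up to time $t$. Their deviations are larger by at most a constant factor. Induction and (S3) show that on each bounded interval, for small $\delta$, the solution exists and the rate deviations are at most $C\delta e^{Ct}$. Hence (5) gives

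$$u_{rj}(t)=u_{r,j-1}(t-\Delta_{rj})-\eta_{l(r,j)}(t)+O(\delta),\qquad\sum_{l(r,j)=l}x_ru_{rj}(t)=0 .$$

By the Arzelà–Ascoli theorem and (S2), $(u,\eta)$ converges u.o.c. to the solution of the linearized equations. That solution is unique, by the same induction, and grows at most exponentially.

We use the same letters for Laplace transforms, and write $u_{rK}$ for $u_{r,M_r+1}$. Then

$$u_{rj}=e^{-s\Delta_{rj}}u_{r,j-1}-\eta_{l(r,j)},\qquad\sum_{l(r,j)=l}x_ru_{rj}=0,\qquad u_{rK}=e^{-s\tau_{rM_r}}u_{rM_r}. \tag{18}$$

For the user's flows, with $\mathsf X=\operatorname{diag}(x_r)$ and $\hat\kappa$ the transform of $\kappa$,

$$u_{\cdot0}=G(s)\,u_{\cdot K},\qquad G(s)=I+s\,\mathsf X^{-1}\hat\kappa(s)\mathsf X. \tag{19}$$

The system (18)–(19) has analytic coefficients in $\operatorname{Re}s>0$ and is nonsingular for large real $s$. Its solution is therefore meromorphic in that half-plane. To prove (ii), it suffices to show that the transform $\mathsf X(G-I)u_{\cdot K}$ of $w^{(1)}$ has a pole there.

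Put $T=\operatorname{diag}(T_r)$ and $\Gamma(s)=G(s)e^{-sT}$. The following lemma is proved in the Appendix.

**Lemma 4.** *If $B$ has a positive eigenvalue, there are $\omega>0$ and $u\in\mathbb C^d$ such that, with $u^0=\Gamma(i\omega)u$,*

$$\sum_rx_r\Big(|u_r^0|^2-|u_r|^2-\frac{|u_r^0-u_r|^2}{M_r}\Big)>0 . \tag{20}$$

### 5.4 Proof of Theorem 3

The idea is to let the cross flows carry a signal around a loop that the user amplifies at frequency $\omega$.

*Step 1: the user's links.* Route the user's flows over $N=\sum_rM_r$ distinct links. Each link of flow $r$ has capacity $x_r+2\epsilon$ and equilibrium delay $\partial_rH(x)/M_r$. Both cross flows will visit each of these links once. By (S1), the user is in equilibrium.

For $l=l(r,j)$, put $I_l=x_ru_{rj}$. The vector $(I_l)$ determines $u_{\cdot K}$, hence $u_{\cdot0}$ by (19), and hence the $\eta_l$ by the first equation in (18). Thus

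$$(\eta_l)=Z(s)\,(I_l).$$

The matrix $Z$ does not depend on $\epsilon$. It is analytic in the right half-plane and continuous on its closure.

Take $s=i\omega$ and $u,u^0$ from Lemma 4. Let $A\in\mathbb C^N$ be the value of $(I_l)$ for which the numbers

$$e^{s(\Delta_{r1}+\dots+\Delta_{rj})}u_{rj},\qquad j=0,\dots,M_r,$$

interpolate linearly between $u_r^0$ and $u_r$. This choice is consistent with (19), and gives $|\eta_{l(r,j)}|=|u_r^0-u_r|/M_r$. By (18),

$$2\operatorname{Re}\big(\bar u_{rj}\,\eta_{l(r,j)}\big)=|u_{r,j-1}|^2-|u_{rj}|^2-|\eta_{l(r,j)}|^2 .$$

Summing with weights $x_r$ shows that $2\operatorname{Re}A^*Z(i\omega)A$ equals the left side of (20). Hence

$$\operatorname{Re}A^*Z(i\omega)A>0 . \tag{21}$$

Scale $u$ so that all $|A_l|\le2$. Number the links $1,\dots,N$, and write $A_l=e^{i\phi_l}+e^{i\phi_{N+l}}$.

*Step 2: passing a signal between flows.* An *exchanger* consists of $\nu$ links of capacity $2\epsilon$ and positive delay, which the two cross flows traverse in opposite orders. Choose propagation delays so that every $\Delta$ inside it is a multiple of $2\pi/\omega$.

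At $s=i\omega$, let $\alpha_j$ be the amplitude with which the first flow leaves the $j$th link. By (18), the second flow leaves that link with amplitude $-\alpha_j$, and

$$\alpha_j=(\alpha_{j-1}+\alpha_{j+1})/2 .$$

Here $\alpha_0$ and $-\alpha_{\nu+1}$ are the two entering amplitudes. So $\alpha_j$ is affine in $j$. With $q=\nu/(\nu+1)$, each flow leaves the exchanger with $1-q$ times its own entering amplitude, minus $q$ times that of the other flow. This is the principle of a counter-current heat exchanger. We take $\nu\ge\epsilon^{-2}$, so that $q=1-O(\epsilon^2)$.

*Step 3: a loop with gain above one.* Use two exchangers, $E$ and $E'$.

- The first cross flow, which carries the disturbance, traverses $E$, then links $1,\dots,N$, then $E'$.
- The second traverses $E'$ in reverse, then links $1,\dots,N$, then $E$ in reverse.

Let $L$ be the value of $\Delta$ on the hop by which the second flow enters $E$. It will be chosen last.

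Number the cross flows' visits to the user's links $1,\dots,2N$, starting with the first flow. Visits $l$ and $N+l$ are to link $l$, and we put $\eta_{N+l}=\eta_l$. Write the amplitude after visit $j$ as $e^{i\phi_j}v_j/\epsilon$.

For $s$ near $i\omega$, the first flow leaves $E$ with an amplitude that is a nonzero multiple of

$$v_0=e^{-sL}e^{i\phi_{2N}}v_{2N}+\epsilon\,c(s)\hat f(s). \tag{22}$$

Here $c$ is continuous, $c(i\omega)=-1/\nu\ne0$, and $\hat f(s)=((1-e^{-s})/s)^2$.

The remaining propagation delays let us prescribe the phase change between consecutive visits. Choose them so that, at $s=i\omega$, equations (18) read

$$v_j=q_jv_{j-1}-\epsilon e^{-i\phi_j}\eta_j,\qquad I_l=-\big(e^{i\phi_l}v_l+e^{i\phi_{N+l}}v_{N+l}\big),$$

where $q_1=q_{N+1}=q$ and all other $q_j=1$.

Regard $v_0$ as given, and substitute $(\eta_l)=Z(i\omega)(I_l)$. For small $\epsilon$ these equations have a unique solution, and it satisfies

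$$v_j=v_0(1+O(\epsilon)),\qquad(I_l)=-v_0(A+O(\epsilon)).$$

Summing the recursion gives

$$v_{2N}=v_0\big(1+\epsilon A^*Z(i\omega)A+O(\epsilon^2)\big).$$

Unique solvability persists for $s$ near $i\omega$ in the closed half-plane. Define $\Lambda(s)$ there by $e^{i\phi_{2N}}v_{2N}=\Lambda(s)v_0$. This function is continuous, is analytic in the interior, and does not depend on $L$. By (21), $|\Lambda(i\omega)|>1$ for small $\epsilon$.

The user's window transform equals $v_0$ times a continuous vector function of $s$, also independent of $L$. At $i\omega$ this vector is $-\mathsf X(u^0-e^{-i\omega T}u)+O(\epsilon)$. It is nonzero for small $\epsilon$, because (20) implies $\sum_rx_r|u_r^0|^2>\sum_rx_r|u_r|^2$. Fix such an $\epsilon$.

*Step 4: closing the loop.* By (22),

$$v_0=\frac{\epsilon\,c(s)\hat f(s)}{1-\Lambda(s)e^{-sL}} .$$

Let $L\to\infty$ through values for which $\Lambda(i\omega)e^{-i\omega L}$ is positive, and put $s=i\omega+y/L$. The denominator converges, locally uniformly in $\operatorname{Re}y>0$, to $1-|\Lambda(i\omega)|e^{-y}$. This limit vanishes at $y=\log|\Lambda(i\omega)|>0$.

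By Hurwitz's theorem, for large $L$ the denominator has a zero $s_0$ near $i\omega$ with $\operatorname{Re}s_0>0$. The numerator does not vanish there. So the transform of $w^{(1)}$ has a pole at $s_0$, and $w^{(1)}$ is not $O(e^{\gamma t})$ for any $\gamma<\operatorname{Re}s_0$. This proves (i) and (ii).

*Step 5: controlled cross flows.* Split each cross flow into $n$ flows of rate $\epsilon/n$, and give each of them a private first link of capacity $\epsilon/n$. For large $n$, the value $U'(\epsilon/n)$ exceeds the sum of the queueing delays on the rest of the route. Let the private link's delay be the difference.

Every link is now saturated, and every route's queueing delay equals its marginal utility. These are the Kuhn–Tucker conditions.

While a private link is nonempty, its output does not depend on its source. By (S3), these links remain nonempty on any bounded interval when $\delta$ is small. Multiplying the capacities of the first group of private links by $1+\delta f'(t)$ therefore reproduces the disturbance, and the user's response, found above. ∎

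## 6 Appendix: Proof of Lemma 4

Suppose the left side of (20) is nonpositive for all $u$ and all $\omega>0$. By conjugation and continuity, this holds for all real $\omega$. We show that $B$ is then negative semidefinite. The argument is a matrix form of the Julia–Carathéodory boundary estimate.

Let $a$ and $b$ denote the diagonal matrices with entries $a_r$ and $b_r$. Use the norm $\|u\|^2=\sum_r(x_r/a_r)|u_r|^2$. Expanding squares shows that the left side of (20) equals $\|au^0\|^2-\|u-bu^0\|^2$. Our assumption is therefore

$$\|a\Gamma(s)u\|\le\|(I-b\Gamma(s))u\| \tag{23}$$

for all $u$ and all imaginary $s$.

*Extension to the half-plane.* For fixed $u$, the left side of (20) is convex in $u^0$, since $M_r\ge1$. The set where it is nonpositive is thus an intersection of half-spaces $\{\operatorname{Re}\ell(u^0)\le c\}$, with $\ell$ complex linear.

In the closed right half-plane we have $\Gamma(s)=O(1+|s|)$. On the positive real axis $\Gamma$ is bounded, because all $T_r>0$. The Phragmén–Lindelöf theorem, applied in each of the two quadrants, shows that $\exp\ell(\Gamma(s)u)$ is bounded. Its modulus is then at most its bound $e^c$ on the imaginary axis. So (23) holds for all $\operatorname{Re}s\ge0$.

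Since $b_r\le a_r$, (23) gives $\|u\|\le2\|(I-b\Gamma)u\|$. Hence $(I-b\Gamma)^{-1}$ exists and is bounded in the half-plane.

*Removing the delay.* Define

$$\Phi(s)=a\Gamma(I-b\Gamma)^{-1}e^{sT}=aG\big[I+e^{-sT}(I-b\Gamma)^{-1}bG\big].$$

By the first expression and (23), $\Phi$ is a contraction on the imaginary axis. By the second, it grows at most polynomially. Another application of the Phragmén–Lindelöf theorem gives $\|\Phi(s)\|\le1$ for all $\operatorname{Re}s\ge0$.

*Expansion at zero.* By (S1) and (S2), $\hat\kappa(0)=T+\mathsf X\nabla^2H(x)$. As $s\downarrow0$, therefore,

$$\Gamma(s)=I+s\,\nabla^2H(x)\mathsf X+o(s),\qquad\Phi(s)=I+s\big(\nabla^2H(x)\mathsf Xa^{-1}+T\big)+o(s).$$

The bound $\|\Phi(s)u\|\le\|u\|$ now implies, for real $u$ and $y=\mathsf Xa^{-1}u$,

$$y\cdot\nabla^2H(x)\,y+\sum_r\frac{a_rT_r}{x_r}\,y_r^2\le0 .$$

Since $y$ is arbitrary, $B$ is negative semidefinite. This contradicts the hypothesis of the lemma. ∎
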